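\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Two Determinant Bounds:\\ A Short Route from Neural Collapse to Softmax Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Depth changes which geometry a max-margin classifier prefers. For the deep unconstrained features model, Garrod, Keating and Thrampoulidis proved that deep neural collapse is a local optimum but in general not a global one. They also showed that, among collapsed positive semi-definite logits with equal-norm features, the regular polygon is optimal in the limit of infinite depth. We give short, self-contained proofs of both theorems. In each, the AM--GM inequality reduces the objective to a determinant. Near collapse, the first-order term of this determinant is a positive multiple of the total slack in the margin constraints, which gives local optimality without any second-order analysis. For the polygon, one integral over disjoint arcs bounds the determinant for every number of classes $K\ge3$. The same argument shows that the limit is unnecessary: within the same class of logits, the polygon is exactly optimal at every depth $L\ge15\ln K$.
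\end{abstract}

\section{Introduction}

Late in training, the class means of a deep classifier tend to arrange themselves as a regular simplex, a phenomenon known as neural collapse (NC) \citep{papyan}. It is usually studied in the unconstrained features model (UFM) \citep{mixon,fang}, where the features are optimized directly. With one layer on top of the features, NC solves the max-margin problem associated with cross-entropy training \citep{ji}.

\citet{gkt} showed that additional linear layers alter this picture. Their Theorem~3.1 states that deep neural collapse (DNC) stays locally optimal but loses global optimality. Their Theorem~3.2 identifies the regular polygon, which is the planar softmax code, as the large-depth optimum in a natural class of logit matrices. The two configurations are elementary, yet each proof takes several pages and branches into cases. \emph{Can the optimality of the simplex and of the polygon be read directly from the margin constraints?}

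\subsection{Contributions}

We reprove both theorems at full strength. All auxiliary results are proved here from textbook linear algebra and trigonometry.

\textbf{The simplex: first order is enough.} The original proof of local optimality isolates a twice-differentiable part of a Schatten quasi-norm and computes its Lagrange multipliers. It then extracts a limiting direction from a hypothetical sequence of competitors, and excludes three kinds of direction by gradient, singular-value perturbation and Hessian estimates. We replace these steps by one compression of the logit matrix and the expansion $\det(I+B)=1+\tr B+O(\|B\|_F^2)$.

\textbf{The polygon: one inequality for all $K$.} The original proof maximizes a cosine sum exactly over separated angles, with cases for the signs of two cluster sums and for the parity of $K$. It then differentiates the resulting objective in each regime, and it excludes rank one separately. We use a single bound on that sum and the product formula for $\sin Kt$. The proof tolerates a small third eigenvalue, so it also gives a finite-depth version of the theorem, which \citet{gkt} pose as a direction for future work.

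\subsection{Related Work}

The closest work is \citet{gkt}, and we know of no other proof of either theorem. For regularized models, suboptimality of DNC was shown by \citet{sukenik} and \citet{gk}. Our competitor to DNC is the block matrix of \citet{gk}, also used by \citet{gkt}; that half of the first theorem contains no new idea. Softmax codes, and their description in the plane, are due to \citet{jiang}.

The reduction from layer norms to a Schatten quasi-norm is known \citep{shang}. We include a proof by successive QR factorizations, a standard device for matrix products \citep[see, e.g.,][]{stewart}. The large-depth expansion of this cost into rank and log-determinant appears in \citet{jacot}. From \citet{gkt} we keep the step that expresses the planar determinant through a cosine sum. Our bound \eqref{eq:arcs} on that sum is an instance of the bathtub principle \citep[Theorem~1.14]{lieb}. For separations up to $\pi/2$, it also follows from an inequality of \citet{lev} applied to the doubled angles.

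\section{Background}

\textbf{The max-margin problem.} There are $K\ge2$ classes with $n$ samples each, and the width is $d\ge K$. The parameters are $\Theta=(W_L,\dots,W_0)$, with classifier $W_L\in\mathbb R^{K\times d}$, hidden layers $W_{L-1},\dots,W_1\in\mathbb R^{d\times d}$ and features $W_0\in\mathbb R^{d\times nK}$. The logit matrix $Z=W_L\cdots W_0$ has a column $z_{ic}$ for sample $i$ of class $c$, and its columns are grouped by class. We study
\begin{equation}\label{eq:problem}
\min_\Theta\ E(\Theta)=\sum_{l=0}^L\|W_l\|_F^2
\quad\text{subject to}\quad
(z_{ic})_c-(z_{ic})_{c'}\ge1\quad\text{for all } i \text{ and } c'\ne c.
\end{equation}
The KKT points of this problem describe the limiting directions of gradient flow on the cross-entropy loss \citep{lyu}, although we do not use this fact.

\textbf{Deep neural collapse.} Let $S=I_K-\frac1K1_K1_K^T$ and $Z_*=S\otimes1_n^T$.

\begin{definition}[\textbf{DNC point}]
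The parameters are \emph{balanced} if $W_l^TW_l=W_{l-1}W_{l-1}^T$ for $l=1,\dots,L$. A \emph{DNC point} is a balanced $\Theta$ with logit matrix $Z_*$.
\end{definition}

This is the DNC solution of \citet{gkt}, scaled so that its margins equal one.

\textbf{The cost of a logit matrix.} Write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, and set
\[
p=\frac2{L+1},\qquad f(Z)=\sum_j\sigma_j(Z)^p .
\]
By Lemma~\ref{lem:cost}, the least value of $E$ among factorizations of $Z$ is $(L+1)f(Z)$, and every balanced factorization attains it. Note that $f(G\otimes1_n^T)=n^{p/2}f(G)$. In particular, $f(Z_*)=(K-1)n^{p/2}$.

\section{Optimal Structures in the Deep UFM}

We treat the simplex first and then the polygon.

\subsection{Collapse Is Locally but Not Globally Optimal}

The following contains Theorem~3.1 of \citet{gkt}.

\begin{theorem}\label{thm:simplex}
Consider problem \eqref{eq:problem} with $d\ge K$.
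\begin{enumerate}
\item[(i)] For every $L\ge1$, each DNC point is a local minimum. Nearby feasible points with $Z\ne Z_*$ have strictly larger objective.
\item[(ii)] Let $L=2$ and $K\ge6$, or $L\ge3$ and $K\ge4$. Then global minima exist, and none has logits proportional to $Z_*$.
\end{enumerate}
In the range of (ii), the problem therefore has at least two distinct locally optimal structures.
\end{theorem}

See App.~\ref{app:simplex} for the proof. The obstacle in (i) is that adding a constant to a column of $Z$ changes no margin, so the constraints say nothing about such directions. We remove them by compressing $Z$ to the row and column spaces of $Z_*$, which cannot raise the cost. The remaining perturbation is linear in the margin slacks, and its trace is a positive multiple of their sum. As the slacks are non-negative, this sum also bounds the size of the perturbation. The trace therefore dominates all higher-order terms of the determinant.

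\subsection{Logarithmic Depth Selects the Regular Polygon}

Theorem~3.2 of \citet{gkt} concerns logits $Z=G\otimes1_n^T$ in which $G$ is the Gram matrix of $K$ features of equal norm. As in their proof, this means that $G$ is positive semi-definite with constant diagonal. We call such logits \emph{admissible}.

\begin{theorem}\label{thm:polygon}
Let $d\ge K\ge3$ and $L\ge15\ln K$, and restrict problem \eqref{eq:problem} to admissible logits. The optimal logit matrices are exactly $Z=X^TX\otimes1_n^T$, where the columns of $X\in\mathbb R^{2\times K}$ are, in any order,
\[
\mu\left(\cos\Big(\frac{2\pi j}K+\alpha\Big),\ \sin\Big(\frac{2\pi j}K+\alpha\Big)\right),\qquad j=1,\dots,K,
\]
with $\alpha\in\mathbb R$ and $\mu=(1-\cos(2\pi/K))^{-1/2}$.
\end{theorem}

See App.~\ref{app:polygon} for the proof. The optimal set does not depend on $L$ past the threshold, so the statement for $L\to\infty$ follows. \citet{gkt} interpret that limit by minimizing first the rank and then the product of the non-zero eigenvalues. This formulation is the case $\varepsilon=0$ of Eq.~\eqref{eq:top-two} below, together with its equality condition.

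\section{Conclusion}

Both structures can be certified by a determinant. Near the simplex, any slack in the margins increases a $(K-1)$-dimensional determinant. Among equal-norm planar configurations with unit margin, the regular polygon has the least two-dimensional determinant, and at logarithmic depth a third dimension costs more than it saves.

\paragraph{Limitations:} Theorem~\ref{thm:polygon} keeps the admissibility assumption of the original. We have not optimized the constant $15$, and we do not identify the optima at smaller depths. The results on training dynamics in Section~4 of \citet{gkt} are separate from the two landscape theorems and are not treated here.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:simplex}}\label{app:simplex}

\textbf{Global suboptimality.} A global minimum exists because the feasible set is closed and non-empty and $E$ is coercive. For $2k\le K$, let $C$ be block diagonal, with $k$ blocks $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ followed by $I_{K-2k}$. Then $C\otimes1_n^T$ is feasible, and
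\[
f(C)=k2^p+K-2k<K-1\quad\Longleftrightarrow\quad 2^p<2-\frac1k .
\]
For $L=2$ and $K\ge6$, take $k=3$ and use $2^{2/3}<5/3$. For $L\ge3$ and $K\ge4$, take $k=2$ and use $2^p\le\sqrt2<3/2$. A feasible multiple $tZ_*$ has $t\ge1$, so $f(tZ_*)\ge f(Z_*)>f(C\otimes1_n^T)$. Lemma~\ref{lem:cost} now gives (ii).

\medskip\noindent
\textbf{Local optimality.} By Lemma~\ref{lem:cost} and the continuity of $\Theta\mapsto Z$, it suffices to show that $f(Z)>f(Z_*)$ for every feasible $Z\ne Z_*$ near $Z_*$.

Let $M\in\mathbb R^{K\times nK}$ be the matrix of slacks: its column $(i,c)$ has entry $(z_{ic})_c-(z_{ic})_{c'}-1\ge0$ in row $c'\ne c$, and $0$ in row $c$. Each column of $Z+M-Z_*$ is constant, so
\[
Z=Z_*-M+1_Kw^T\qquad\text{for some }w\in\mathbb R^{nK}.
\]
Average the columns of $M$ within each class to get $\bar M\in\mathbb R^{K\times K}$, and let $s$ be the sum of the entries of $\bar M$. These entries are non-negative and vanish on the diagonal, and $s\to0$ as $Z\to Z_*$.

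Let $U\in\mathbb R^{K\times(K-1)}$ have orthonormal columns spanning $1_K^\perp$, so that $UU^T=S$. Then $V=(U\otimes1_n)/\sqrt n$ also has orthonormal columns, and
\[
U^TZV=\sqrt n\,(I+B),\qquad B=-U^T\bar MU .
\]
Here $\tr B=-\tr(\bar MS)=s/K$ and $\|B\|_F\le\|\bar M\|_F\le s$. Hence
\begin{equation}\label{eq:det}
\det(I+B)=1+\frac sK+O(s^2),
\end{equation}
with an implied constant that depends only on $K$. This exceeds $1$ for all sufficiently small $s>0$. Multiplying by $U^T$ and $V$ increases no singular value, so for such $s$ the AM--GM inequality gives
\[
f(Z)\ge f(U^TZV)\ge(K-1)\,n^{p/2}\det(I+B)^{p/(K-1)}>f(Z_*).
\]
If $s=0$, then $M=0$ and $Z^TZ=Z_*^TZ_*+Kww^T$ with $w\ne0$. Adding $Kww^T$ lowers no eigenvalue and raises the trace, so again $f(Z)>f(Z_*)$. \qed

\subsection{Proof of Theorem~\ref{thm:polygon}}\label{app:polygon}

By Lemma~\ref{lem:cost}, we must minimize $f(G)$ over positive semi-definite $G$ with constant diagonal $\rho$ and $G_{ij}\le\rho-1$ for $i\ne j$. Since $G_{ij}\ge-\rho$, every such $G$ has $\rho\ge1/2$.

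The polygon in the statement is feasible and has $XX^T=\Lambda I_2$, where
\begin{equation}\label{eq:Lambda}
\Lambda=\frac K{2(1-\cos(2\pi/K))}=\frac K{4\sin^2(\pi/K)} .
\end{equation}
Its cost is therefore $2\Lambda^p$. From $\sin(\pi/K)\ge2/K$ we get $6\Lambda<K^3$, so the hypothesis on $L$ yields
\begin{equation}\label{eq:depth}
2p\le1\qquad\text{and}\qquad(6\Lambda)^p<e^{2/5}<\tfrac32 .
\end{equation}

Let $G$ be feasible, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and put $\varepsilon=\lambda_3$. If $\varepsilon\ge1/6$, then $f(G)\ge3\cdot6^{-p}>2\Lambda^p$. So assume $\varepsilon<1/6$. The spectral decomposition gives
\[
G=X^TX+R,\qquad X\in\mathbb R^{2\times K},\qquad XX^T=\diag(\lambda_1,\lambda_2),\qquad 0\preceq R\preceq\varepsilon I .
\]
Since $|R_{ij}|\le\varepsilon$ and $R_{ii}\ge0$, the columns of $X$ satisfy $\rho\ge\|x_i\|^2\ge\rho-\varepsilon\ge\rho(1-2\varepsilon)>0$. For the unit vectors $u_i=x_i/\|x_i\|$ and $i\ne j$,
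\[
\rho\,(1-u_i^Tu_j)\ge\|x_i\|\|x_j\|-x_i^Tx_j\ge(\rho-\varepsilon)-(\rho-1+\varepsilon)=1-2\varepsilon .
\]
The least angle $\delta$ between two of the $u_i$ thus satisfies $\rho(1-\cos\delta)\ge1-2\varepsilon>0$. As $XX^T\succeq\rho(1-2\varepsilon)\sum_iu_iu_i^T$, Lemma~\ref{lem:circle} gives
\begin{equation}\label{eq:top-two}
\sqrt{\lambda_1\lambda_2}\ge\rho(1-2\varepsilon)\,\Lambda(1-\cos\delta)\ge(1-2\varepsilon)^2\Lambda .
\end{equation}
By AM--GM and $2p\le1$,
\[
f(G)\ge2(\lambda_1\lambda_2)^{p/2}+\varepsilon^p\ge2\Lambda^p+\big(\varepsilon^p-4\Lambda^p\varepsilon\big).
\]
For $0<\varepsilon<1/6$, Eq.~\eqref{eq:depth} gives $\varepsilon^p\ge6^{1-p}\varepsilon>4\Lambda^p\varepsilon$. Hence $f(G)\ge2\Lambda^p$, and equality requires $\varepsilon=0$ and equality throughout \eqref{eq:top-two}. In that case $G=X^TX$, the $u_i$ form a regular polygon by Lemma~\ref{lem:circle}, and $\|x_i\|^2=\rho=\mu^2$. \qed

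\subsection{Supporting Lemmas}

\begin{lemma}[\textbf{Known; see \citet{shang}}]\label{lem:cost}
Let $d\ge K$. Every $\Theta$ with logit matrix $Z$ satisfies $E(\Theta)\ge(L+1)f(Z)$, with equality if $\Theta$ is balanced. Every $Z\in\mathbb R^{K\times nK}$ has a balanced factorization.
\end{lemma}

\begin{proof}
For the inequality we may assume $Z\ne0$. Let the diagonal matrix $\Sigma$ hold the non-zero singular values of $Z$, and let $V_0$ hold the corresponding right singular vectors. Take thin QR factorizations $W_lV_l=V_{l+1}T_l$ for $l=0,\dots,L$. The product $T=T_L\cdots T_0$ is upper triangular and $ZV_0=V_{L+1}T$, so $T^TT=\Sigma^2$. Thus $T\Sigma^{-1}$ is triangular and orthogonal, hence diagonal with entries $\pm1$. It follows that $\sigma_j=\prod_l|(T_l)_{jj}|$, and AM--GM gives
\[
(L+1)f(Z)\le\sum_{l,j}(T_l)_{jj}^2\le\sum_l\|W_lV_l\|_F^2\le E(\Theta).
\]
If $\Theta$ is balanced, all layers have the same norm, and induction on the layers gives $ZZ^T=(W_LW_L^T)^{L+1}$. Therefore $E(\Theta)=(L+1)\tr(W_LW_L^T)=(L+1)f(Z)$.

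Finally, write a singular value decomposition as $Z=PD^{L+1}Q^T$ with $D\in\mathbb R^{K\times K}$, and let $J\in\mathbb R^{d\times K}$ have orthonormal columns. Then $W_L=PDJ^T$, $W_l=JDJ^T$ for $0<l<L$, and $W_0=JDQ^T$ form a balanced factorization.
\end{proof}

\begin{lemma}\label{lem:circle}
Let $K\ge3$, let $u_1,\dots,u_K\in\mathbb R^2$ be distinct unit vectors, and let $\delta$ be the least angle between two of them. With $\Lambda$ as in \eqref{eq:Lambda},
\[
\det\Big(\sum_iu_iu_i^T\Big)^{1/2}\ge\Lambda(1-\cos\delta).
\]
Equality holds only if the $u_i$ are the vertices of a regular $K$-gon.
\end{lemma}

\begin{proof}
We have $\delta\le2\pi/K$, with equality only for a regular $K$-gon. Put $t=\delta/2$ and $q=\sin^2t/\sin^2(\pi/K)\in(0,1]$, so that $\Lambda(1-\cos\delta)=Kq/2$. Choose axes that diagonalize $\sum_iu_iu_i^T$ with the larger eigenvalue first, and write $u_i=(\cos\theta_i,\sin\theta_i)$. Then
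\[
\sum_iu_iu_i^T=\tfrac12\diag(K+\tau,K-\tau),\qquad\tau=\sum_i\cos2\theta_i\ge0 .
\]
The open arcs of length $\delta$ centered at the $\theta_i$ are disjoint. Among subsets of the circle of total length $K\delta$, the integral of $\cos2\theta$ is greatest on the set where $\cos2\theta$ is largest. That set consists of two arcs of length $K\delta/2$, centered at $0$ and $\pi$. Therefore
\begin{equation}\label{eq:arcs}
\tau\sin\delta=\sum_i\int_{\theta_i-\delta/2}^{\theta_i+\delta/2}\cos2\theta\,d\theta
\le2\int_{-K\delta/4}^{K\delta/4}\cos2\theta\,d\theta=2\sin Kt .
\end{equation}
Next take the classical identity $\sin Kt/\sin t=2^{K-1}\prod_{j=1}^{K-1}\sin(j\pi/K+t)$, which comes from factoring $z^K-1$. Multiply it by the same identity at $-t$, use $\sin(a+t)\sin(a-t)=\sin^2a-\sin^2t$, and divide by the limit as $t\to0$. This gives
\[
\Big(\frac{\sin Kt}{K\sin t}\Big)^2=\prod_{j=1}^{K-1}\Big(1-\frac{\sin^2t}{\sin^2(j\pi/K)}\Big)\le(1-q)^2\le(1-q)\cos^2t .
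\]
The first inequality holds because all factors lie in $[0,1]$, and the two with $j=1$ and $j=K-1$ equal $1-q$. The second holds because $q\ge\sin^2t$. Since $\sin\delta=2\sin t\cos t>0$, Eq.~\eqref{eq:arcs} now yields $\tau^2\le K^2(1-q)$. Hence
\[
\det\Big(\sum_iu_iu_i^T\Big)=\frac{K^2-\tau^2}4\ge\frac{K^2q}4\ge\Big(\frac{Kq}2\Big)^2 .
\]
Equality forces $q=1$, that is, $\delta=2\pi/K$.
\end{proof}

\end{document}
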